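# Exact learning curves for hybrid classification near a Gaussian model in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hybrid classifier corrects a parametric model by nonparametric adjustment factors. We determine how much such a correction can achieve when the dimension $d$ tends to infinity and the training sample size satisfies $d^k\ll n\ll d^{k+1}$ for a fixed integer $k\ge1$. The model is that of linear discriminant analysis with fixed Mahalanobis distances. The true adjustment factors are only assumed to be uniformly integrable, as they are when the Kullback–Leibler divergence from the model is bounded. Along a subsequence, every such problem has a limit, called its *profile*, whose variables carry integer degrees. The smallest error rate that can be guaranteed on all problems with a given profile is the Bayes risk based on the variables of degree at most $k$. One hybrid classifier attains this value for all profiles and all $k$. Under a gradient bound on the adjustment factors, we also obtain the exact limiting minimax excess risk. For two equally likely classes and mean absolute gradient at most $V$, its largest value over the models is $\min\{1/2,\,V\sqrt{\pi/(8(k+1))}\}$. The results concern sample size only, and we give no efficient algorithm for the classifier.

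**Index Terms :** Bayes risk, Gaussian surface area, Hermite polynomials, linear discriminant analysis, minimax risk, misclassification rate, parametric start, quadratic discriminant analysis.

## 1 Introduction

Suppose that the density of the $j$-th of $J$ competing populations is written as $f_j=\theta_jf_j^0$, where $f_j^0$ is a parametric density, called the start, and $\theta_j$ is an unknown adjustment factor. Building on density estimates of this form [12], [13], Chaudhuri, Ghosh and Oja [6] constructed hybrid classifiers and proved their Bayes risk consistency in a fixed dimension. Their motivation, however, was the behavior of classifiers on small training samples, and consistency does not address it. If the model is wrong and the sample is far too small for local smoothing, how much of the resulting loss can be recovered?

Classical minimax results [1], [17] give rates whose exponents deteriorate with $d$, so they are uninformative when $n$ is a power of $d$. More is known when the covariates are exactly Gaussian. Klivans, O'Donnell and Servedio [15] showed that sets of Gaussian surface area $\Gamma$ can be learned to excess error $\epsilon$ with $d^{O(\Gamma^2/\epsilon^4)}$ observations. Pesenti, Slot and Wiedmer [20] reduced the exponent to $O(\Gamma^2\epsilon^{-2}\log(1/\epsilon))$. For Lipschitz regression, Bizeul and Klartag [4] found the order $\log d/\log n$ of the minimax squared error. Learning curves with steps at integer powers of $d$ are known in kernel regression [10], [16]. These results rest on approximation by a single polynomial of low degree. This suits squared error, but it does not identify the best misclassification rate, because nonlinear functions of a few polynomials can be learned from the same order of data.

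This article answers the question exactly for Gaussian starts, in the limit $d\to\infty$ with $d^k\ll n\ll d^{k+1}$. Theorem 1 assumes uniform integrability of the $\theta_j$s and no smoothness. Along a subsequence, it replaces the problem by a limiting one in which a variable of degree $m$ becomes available once $n\gg d^m$. This gives a learning curve for each limiting problem. The theorem also shows that the curve levels off at the Bayes risk of the kernel smoothed populations, as the bandwidth tends to zero. Theorems 2–4 give the minimax excess risk under gradient bounds on the $\theta_j$s and measure the benefit of an informative start. Theorem 5 shows that the exponent of the sample size in the problem of [15], [20] is $(\pi/2+o(1))\Gamma^2/\epsilon^2$ as $\epsilon\to0$.

Our main tool is the decomposition of Gaussian polynomials into nearly normal components. It is due to De and Servedio [7] and, in limiting form, to Herry, Malicet and Poly [11]. Lemmas 1 and 2 are versions of these results and of the normality criterion of [19], proved here for completeness. Our contribution is to build limits of classification problems from this decomposition, to carry gradient bounds to the limit without loss, and to prove matching statistical bounds.

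## 2 Description of the hybrid classifier

A *problem* is a collection $P=(P_1,\ldots,P_J)$ of distributions on $\mathbb R^d$ with prior probabilities $\pi_j>0$. The number $J$ is fixed throughout. The training sample consists of $n$ independent labelled observations. A rule $\mathsf c$ has misclassification rate $R(\mathsf c)=\sum_j\pi_jP_j(\mathsf c\ne j)$ and training error $\hat R(\mathsf c)$. The Bayes risk is $R^*(P)$. We write $\gamma_d$ for the standard normal distribution on $\mathbb R^d$ and $\|\cdot\|$ for the $L^1$ norm of a signed measure.

### 2.1 Hybridization of a Gaussian start and polynomial features

Let $\mathcal C_{k,r}$ be the set of rules that are functions of $1\{q_1>0\},\ldots,1\{q_r>0\}$ for some polynomials $q_1,\ldots,q_r$ of degree at most $k$.

Consider a hybrid rule $\arg\max_j\pi_j\theta_jf_j^0$ in which each $\theta_j$ is a histogram in finitely many polynomial features of degree at most $k$. If the starts are Gaussian, with a common dispersion matrix when $k=1$, this rule belongs to $\mathcal C_{k,r}$. The required $r$ depends only on $J$ and the sizes of the histograms. For $k=1$, such adjustments resemble those of projection pursuit density estimation [9].

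### 2.2 Formation of the final classifier

We select the features and the adjustment by structural risk minimization [8]. Let $\hat{\mathsf c}_0\in\mathcal C_{1,J^2}$ be the rule given by linear discriminant analysis (LDA). With $N_k=\binom{d+k}{k}$, put

$$\lambda_{k,r}^2=\frac{32}{n}\Big\{rN_k\log(e+en/N_k)+2^r\log J+k+r+\log(8n^2)\Big\}.$$

Minimize $\hat R(\mathsf c)+2\lambda_{k,r}$ over $k\ge1$, $r\ge J^2$ and $\mathsf c\in\mathcal C_{k,r}$. The hybrid classifier $\hat{\mathsf c}$ is a minimizer if the minimum is smaller than $\hat R(\hat{\mathsf c}_0)$, and it is $\hat{\mathsf c}_0$ otherwise. For every problem (see Proposition 1 in the Appendix),

$$ER(\hat{\mathsf c})\le\min\Big[ER(\hat{\mathsf c}_0),\ \inf_{k,r}\Big\{\inf_{\mathcal C_{k,r}}R+4\lambda_{k,r}\Big\}\Big]+n^{-2}.\tag{1}$$

So $\hat{\mathsf c}$ is never worse than LDA by more than $n^{-2}$. For fixed $k$ and $r$, we have $\lambda_{k,r}\to0$ as $n/d^k\to\infty$.

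### 2.3 The profile of a high dimensional problem

Fix the priors, an integer $a\ge1$ and vectors $\mu_1,\ldots,\mu_J\in\mathbb R^a$, padded with zeros when necessary. The starts are $Q_j=N(\mu_j,I_d)$. Every LDA model with fixed Mahalanobis distances is an affine image of such a model. Since $\mathcal C_{k,r}$ is affine invariant, our upper bounds hold after any unknown invertible affine transformation of the data. Our lower bounds hold even if the starts are known.

We consider sequences of problems indexed by an infinite set of dimensions, and we usually omit the index $d$. We assume that $P_j=\theta_jQ_j$ with

$$\lim_{M\to\infty}\sup_d\int(\theta_j-M)_+\,dQ_j=0,\qquad j=1,\ldots,J.\tag{U}$$

This holds if the Kullback–Leibler divergences $\int\log\theta_j\,dP_j$ are bounded.

Let $\mathcal W_m$ be the span of the Hermite polynomials of total degree $m$ on $\mathbb R^d$. A *frame* with degrees $\mathbf m=(m_i)_{i\in I}$, $m_i\ge1$, is a finite or countable list $G=(g_i)_{i\in I}$ of sequences of polynomials $g_i\in\mathcal W_{m_i}$. It begins with the coordinates $x_1,\ldots,x_a$ and satisfies

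$$\nabla g_i\cdot\nabla g_l\to m_i1\{i=l\}\quad\text{in }L^2(\gamma_d)\text{ as }d\to\infty .$$

Under $\gamma_d$, a frame converges in distribution to the standard normal law $\gamma_I$ on $\mathbb R^I$ (Lemma 1). Thus $g_i$ behaves like an extra normal measurement whose gradient has length $\sqrt{m_i}$.

A *profile* is a list of degrees $\mathbf m$ with $m_1=\cdots=m_a=1$, together with distributions $\nu_1,\ldots,\nu_J\ll\gamma_I$. Call a function on $\mathbb R^I$ *tame* if it is continuous, depends on finitely many coordinates and is bounded in absolute value by $C\exp(C\sum_{i\le a}|y_i|)$ for some $C$. Let $K_h$ be the Gaussian kernel with bandwidth $h$.

**Definition :** A sequence of problems *has profile* $(\mathbf m,\nu)$ if it satisfies (U) and there is a frame $G$ with degrees $\mathbf m$ with the following property. For every $\epsilon>0$, there are tame functions $H_j\ge0$ such that, for all $j$ and all $h>0$,

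$$\|\nu_j-H_j\gamma_I\|\le\epsilon,\qquad\limsup_{d\to\infty}\big\|K_h*P_j-K_h*\{H_j(G)\gamma_d\}\big\|\le\epsilon.\tag{2}$$

In words, at every fixed scale of smoothing the populations depend on $x$ only through $G$, relative to $\gamma_d$. Let $R_k$ be the Bayes risk for $\nu_1,\ldots,\nu_J$ when only the coordinates with $m_i\le k$ are observed. Let $R_\infty$ be the Bayes risk when all coordinates are observed.

### 2.4 Large sample properties

**Theorem 1 :** *Every sequence of problems satisfying (U) has a subsequence with a profile. Fix a profile and an integer $k\ge1$.*

*(a) For every sequence with this profile, $R_k=\lim_{r\to\infty}\limsup_{d\to\infty}\inf_{\mathcal C_{k,r}}R$, and the same holds with $\liminf$. In particular, $R_k$ does not depend on the choice of the frame.*

*(b) If $n/d^k\to\infty$, then $\limsup ER(\hat{\mathsf c})\le R_k$ for every sequence with this profile.*

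*(c) If $n/d^{k+1}\to0$, then for any classifiers $\tilde{\mathsf c}$, even ones that know the profile, there is a sequence with this profile for which $\liminf ER(\tilde{\mathsf c})\ge R_k$.*

*(d) The numbers $R_k$ decrease to $R_\infty$. For every sequence with this profile,*

$$R_\infty=\lim_{h\to0}\lim_{d\to\infty}R^*(K_h*P_1,\ldots,K_h*P_J).$$

Part (c) has to range over a family of sequences, since any single sequence is classified optimally by its own Bayes rules.

As an example, take a fixed low dimensional problem with densities, such as one of the normal mixtures in [6], and append independent normal noise variables. All degrees equal 1, so $n\gg d$ observations suffice to reach the Bayes risk.

For a second example, take equal priors, $\mu_1=\mu_2=0$ and $\theta_{1,2}=1\pm\frac12\tanh g$. Let $g$ be a normalized sum of a growing number of products of disjoint triples of coordinates. Then $R_1=R_2=1/2$ and $R_3=R_\infty<1/2$.

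## 3 Results for smooth adjustment factors

For starts $Q_j=N(\mu_j,\Sigma_j)$, weakly differentiable $\theta_j$ and $1\le p<\infty$, we measure the departure from the model by

$$D_p=\Big\{\sum_j\pi_j\int|\Sigma_j^{1/2}\nabla\log\theta_j|^p\,dP_j\Big\}^{1/p}.$$

This quantity is affine invariant. The number $D_2^2$ is the average relative Fisher information, and $D_1$ is the mean absolute gradient of the adjustment factors under the starts. A bound on $D_p$ does not restrict the number of directions on which $\theta_j$ depends.

Call a profile *regular* if $I$ is finite and $\nu_j=F_jN(\mu_j,\mathrm{Id})$, where $\log F_j$ is bounded and has a bounded continuous gradient. Its *cost* is

$$\Big[\sum_j\pi_j\int\Big\{\sum_im_i(\partial_i\log F_j)^2\Big\}^{p/2}d\nu_j\Big]^{1/p}.$$

For $m\ge2$, let $\Psi_{m,p}(V)$ be the supremum of $R_1-R_\infty$ over regular profiles with all degrees in $\{1,m\}$ and cost less than $V$. This is the largest loss caused by hiding normal variables whose derivatives are charged a factor $\sqrt m$. It involves neither $n$ nor $d$.

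**Theorem 2 :** *Fix the priors and the starts of Section 2.3, and let $1\le p<\infty$, $V>0$ and $k\ge1$. If $d\to\infty$, $n/d^k\to\infty$ and $n/d^{k+1}\to0$, then*

$$\inf_{\tilde{\mathsf c}}\ \sup_{P:\,D_p\le V}\{ER(\tilde{\mathsf c})-R^*(P)\}\to\Psi_{k+1,p}(V).$$

*The maximal excess risk of $\hat{\mathsf c}$ has the same limit.*

For two classes, let $\Delta=|\mu_1-\mu_2|$ be the Mahalanobis distance between the starts. The next result evaluates the worst case for $p=1$. Its first part also covers the model of quadratic discriminant analysis.

**Theorem 3 :** *Fix $V>0$ and $k\ge1$.*

*(a) Consider all priors and all problems with $D_1\le V$ relative to some nonsingular Gaussian starts, which must have a common dispersion matrix if $k=1$. If $d\to\infty$ and $n/d^k\to\infty$, then, uniformly over these problems,*

$$ER(\hat{\mathsf c})-R^*(P)\le V\sqrt{\frac{\pi}{8(k+1)}}+o(1).$$

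*(b) For two equally likely classes with $\Delta=0$, and every $m\ge2$,*

$$\Psi_{m,1}(V)=\min\{1/2,\,V\sqrt{\pi/(8m)}\}.$$

*(c) For two equally likely classes and any fixed $\Delta$, we have $\sqrt m\,\Psi_{m,1}(V)\to V\sqrt{\pi/8}$ as $m\to\infty$.*

Under a bound on the Fisher information, a start that separates the classes changes the order of the risk in $V$.

**Theorem 4 :** *Consider two equally likely classes, $0<V\le1$ and $m\ge2$. If $\Delta=0$, then $\Psi_{m,2}(V)$ lies between two positive absolute constants times $V/\sqrt m$. If $\Delta>0$, there is $c_\Delta>0$ such that*

$$c_\Delta\frac{V^2}{\sqrt m}\le\Psi_{m,2}(V)\le\frac{5V^2}{2\Delta\sqrt m}+\frac{V^2}{2m}.$$

So, for a small target excess risk $\epsilon$, the power of $d$ needed is of order $V^2/\epsilon^2$ with an uninformative start and of order $V^4/\epsilon^2$ with an informative one.

## 4 Results for sets of bounded Gaussian surface area

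Let $X\sim\gamma_d$ carry a binary label with an arbitrary conditional distribution. By the surface area of a set we mean its Gaussian perimeter, that is, the Gaussian total variation of its indicator. This is at most the Minkowski content used in [15], [20].

Let $n(d,\Gamma,\epsilon)$ be the smallest sample size for which some classifier has, for every label distribution, an expected error at most $\epsilon$ above that of every set of surface area at most $\Gamma$.

**Theorem 5 :** *Fix $\Gamma>0$. The lower and upper limits of $\log n(d,\Gamma,\epsilon)/\log d$ as $d\to\infty$ are both*

$$\Big(\frac\pi2+o(1)\Big)\frac{\Gamma^2}{\epsilon^2}\qquad\text{as }\epsilon\to0 .$$

*The lower bound holds already for noiseless labels.*

For the sample size, this removes the logarithm from the exponent in [20], supplies a matching lower bound and identifies the constant. Unlike [20], it says nothing about running time.

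## 5 Concluding remarks

Near a Gaussian model, a high dimensional problem behaves like a fixed problem in which the variables are revealed one degree at a time. A hybrid classifier can use each variable as soon as the sample size permits, while remaining essentially no worse than LDA.

The results have limitations. Our classifier requires a search over polynomial partitions, and we do not know whether the same limits can be attained in polynomial time. We do not claim that the kernel and nearest neighbor hybrids of [6] attain them. The proofs use compactness and give no rate of convergence in $d$, and the transitions at $n\asymp d^k$ are not covered. Finally, condition (U) limits the total departure from normality, so it excludes a fixed departure in each of $d$ independent coordinates.

## Appendix

Function norms and the inner product $\langle\cdot,\cdot\rangle$ refer to the standard normal measure. Limits are as $d\to\infty$ unless stated otherwise. Put $\rho_j=dP_j/d\gamma_d$. The distribution of $dQ_j/d\gamma_d$ does not depend on $d$, so (U) is equivalent to uniform integrability of the $\rho_j$s. We often use that error rates and Bayes risks change by at most $\sum_j\pi_j\|P_j-P_j'\|$ when $P$ is replaced by $P'$.

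The operator $\mathcal N=\sum_i(x_i\partial_i-\partial_i^2)$ equals $m$ on $\mathcal W_m$. Let $T_t=e^{-t\mathcal N}$, and let $\Pi_D$ be the projection on polynomials of degree at most $D$. If $e^{2t}=1+h^2$, then $K_h*(f\gamma_d)$ is a dilation of $(T_tf)\gamma_d$. Hence the second condition in (2) says that

$$\limsup\|T_t\{\rho_j-H_j(G)\}\|_1\le\epsilon\quad\text{for all }t>0 .$$

On $\mathbb R^I$, put $\mathcal N_{\mathbf m}=\sum_im_i(y_i\partial_i-\partial_i^2)$ and $T_t^{\mathbf m}=e^{-t\mathcal N_{\mathbf m}}$. Given $k$, we call the coordinates with $m_i>k$ *hidden* and the others *visible*. A bar denotes the standard normal average over the hidden coordinates. A *$(k,r)$-set* is a set whose indicator is a function of $1\{q_1>0\},\ldots,1\{q_r>0\}$, where $\deg q_i\le k$.

We use the following known facts. All constants are independent of the dimension.

* **(F1)** On polynomials of bounded degree, all $L^s$ norms with $2\le s<\infty$ are equivalent, and $\|\nabla q\|_2^2\le\deg(q)\|q\|_2^2$ [18].
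* **(F2)** $\|f-T_tf\|_1\le\sqrt{2/\pi}\,\arccos(e^{-t})\|\nabla f\|_1$. In particular, $\|f-\int f\,d\gamma_d\|_1\le\sqrt{\pi/2}\,\|\nabla f\|_1$. This follows by differentiating $f(X\cos s+X'\sin s)$ in $s$, for independent standard normal $X$ and $X'$ [21].
* **(F3)** For a $(k,r)$-set $A$, $\|1_A-T_t1_A\|_1\le rk\arccos(e^{-t})/\pi$ (by [14] and a union bound). If $\deg q\le k$ and $\|q\|_2=1$, then $\gamma_d(|q|\le s)\le Cks^{1/k}$ [5].
* **(F4)** If the law of $W$ has Kullback–Leibler divergence $L$ from the standard normal law, then $W$ can be coupled with a standard normal $W'$ so that $E|W-W'|^2\le2L$ [22].
* **(F5)** A set of normal measure $s$ has surface area at least $\mathcal I(s)=\phi(\Phi^{-1}(s))$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. The ratio $\mathcal I(s)/s$ increases to infinity as $s\downarrow0$ [3].

**Proposition 1 :** Inequality (1) holds for every problem.

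**Proof :** By Sauer's lemma, $\mathcal C_{k,r}$ labels $n$ points in at most $S=J^{2^r}(e+en/N_k)^{rN_k}$ ways. The Vapnik–Chervonenkis inequality [8, Theorem 12.5] bounds the probability that $\sup_{\mathcal C_{k,r}}|\hat R-R|>\lambda_{k,r}$ by $8Se^{-n\lambda_{k,r}^2/32}=n^{-2}e^{-k-r}$. So, outside an event of probability at most $n^{-2}$, no such deviation occurs for any $k$ and $r$.

Suppose that none occurs, and let $M$ be the minimum in Section 2.2. Then $M\le\inf_{\mathcal C_{k,r}}R+3\lambda_{k,r}$ for all $k$ and $r$. Also, $\lambda_0=\lambda_{1,J^2}$ is the smallest penalty. If $M<\hat R(\hat{\mathsf c}_0)$, then $R(\hat{\mathsf c})\le M-\lambda_0\le R(\hat{\mathsf c}_0)$. Otherwise, $R(\hat{\mathsf c})=R(\hat{\mathsf c}_0)\le M+\lambda_0$. Taking expectations gives (1). □

Call a sequence of polynomials *bounded* if its degrees and $L^2$ norms are bounded. Call a sequence of functions $f$ *expressible* in a frame $G$ if $\inf_\varphi\limsup\|f-\varphi(G)\|_2=0$, where $\varphi$ ranges over fixed polynomials in finitely many variables.

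**Lemma 1 :** Let $G$ be a frame and let $H$ be tame.

(i) Under $\gamma_d$, $G$ converges in distribution to $\gamma_I$.

(ii) $\|T_t\{H(G)\}-(T_t^{\mathbf m}H)(G)\|_2\to0$, and $\Pi_D\{H(G)\}$ is expressible in $G$ for every $D$.

(iii) For fixed $k,r$ and any $(k,r)$-sets $A_d$, $\int_{A_d}\{H(G)-\bar H(G)\}\,d\gamma_d\to0$.

**Proof :** Since $\|\nabla g_i\|_2^2=m_i\|g_i\|_2^2$, each $g_i$ is a bounded sequence. For a polynomial $\varphi$, the chain rule and (F1) give

$$\|\mathcal N\{\varphi(G)\}-(\mathcal N_{\mathbf m}\varphi)(G)\|_2\to0 .$$

Take $\varphi$ to be the product Hermite polynomial $\mathrm{He}_\alpha$. Since the spectrum of $\mathcal N$ consists of integers,

$$\text{the }L^2\text{ distance from }\mathrm{He}_\alpha(G)\text{ to }\mathcal W_{\sum\alpha_im_i}\text{ tends to }0.\tag{3}$$

In particular, $\int\mathrm{He}_\alpha(G)\,d\gamma_d\to0$ for $\alpha\ne0$. This proves (i) by the method of moments.

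For polynomials in place of $H$, (ii) follows from (3). Tame functions and polynomials of $G$ are bounded in every $L^s$. Hence, by (i), $\|H(G)-\varphi(G)\|_2\to\|H-\varphi\|_2$, and likewise for the tame function $T_t^{\mathbf m}H$. So (ii) extends to $H$ by density of polynomials.

For (iii), let $g=g_i$ have degree $m>k$, and let $q\in\mathcal W_{m'}$ be a bounded sequence with $m'\le k$. We use a spectral argument in the style of [2]. We have $2\nabla g\cdot\nabla q=(m+m'-\mathcal N)(gq)$. On polynomials of degree at most $m+m'$, the operator $m+m'-\mathcal N$ has spectrum in $[0,m+m']$. Therefore

$$8\|\nabla g\cdot\nabla q\|_2^2\le4(m+m')\langle gq,\nabla g\cdot\nabla q\rangle=(m+m')\langle g^2-1,\mathcal N(q^2)\rangle .$$

The right side tends to 0 by (3), because $2m'<2m$. By linearity, $\nabla g\cdot\nabla q\to0$ for every bounded sequence $q$ of degree at most $k$.

Let $Z$ list the hidden arguments of $H(G)$. Let $U$ list its visible arguments and the nonzero polynomials defining $A_d$, the latter scaled to norm 1. Put $\mathsf e=\exp\{\sqrt{-1}(\tau\cdot Z+\sigma\cdot U)\}$. For $g_i$ in $Z$, integration by parts gives

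$$m_i\int g_i\mathsf e\,d\gamma_d=\int\nabla g_i\cdot\nabla\mathsf e\,d\gamma_d=\sqrt{-1}\,m_i\tau_i\int\mathsf e\,d\gamma_d+o(1).$$

So the characteristic function $\chi$ of any subsequential limit of $(Z,U)$ satisfies $\partial\chi/\partial\tau_i=-\tau_i\chi$. In that limit, $Z$ is standard normal and independent of $U$. By (F3), the limits of the polynomials defining $A_d$ have no atom at 0. This proves (iii). □

**Lemma 2 :** Given countably many bounded sequences of polynomials, there is a subsequence of dimensions along which all of them are expressible in one frame.

**Proof :** Fix a nonprincipal ultrafilter on the dimensions, and take limits along it until the last paragraph. Let $\mathcal H_m$ be the space of bounded sequences in $\mathcal W_m$, with the limiting inner product and modulo null sequences. As an ultraproduct of Hilbert spaces, it is a Hilbert space. Call $g\in\mathcal H_m$, $m\ge1$, *prime* if it is orthogonal to every product $uv$ with $u\in\mathcal H_s$, $v\in\mathcal H_{m-s}$ and $0<s<m$. The primes of degree $m$ form a closed subspace, and all elements of $\mathcal H_1$ are prime.

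We claim that every bounded sequence of degree at most $m$ is a limit of polynomials in primes whose degree in $x$ is at most $m$. This is clear for $m=0$. An element of $\mathcal H_m$ is a prime plus a limit of finite sums of degree $m$ components of products $uv$. Each such component differs from $uv$ by a bounded sequence of lower degree. By (F1), multiplication is continuous on sequences of bounded degree. So the claim follows by induction.

Next, write $g=I_m(f)$ for the element of $\mathcal W_m$ with symmetric coefficient tensor $f$, so that $\|g\|_2^2=m!|f|^2$. The product formula [18, Theorem 2.7.10] states that, for $m'\le m$,

$$I_m(f)I_{m'}(f')=\sum_{s=0}^{m'}s!\binom ms\binom{m'}sI_{m+m'-2s}(f\tilde\otimes_sf'),$$

where $\tilde\otimes_s$ contracts $s$ indices and symmetrizes. Applying $(m+m'-\mathcal N)/2$ shows that $\nabla I_m(f)\cdot\nabla I_{m'}(f')$ is the same sum with an extra factor $s$ in each term.

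Let $g$ be prime, and view $f$ as a $d^s\times d^{m-s}$ matrix, where $0<s<m$. Its leading singular vectors $\sigma$ and $\tau$ can be taken to be symmetric tensors. Then $\langle g,I_s(\sigma)I_{m-s}(\tau)\rangle$ equals $m!$ times the operator norm of the matrix, so this norm tends to 0. Hence $|f\tilde\otimes_sf'|\to0$ for $0<s<m$ and every bounded $f'$. For primes $g,g'$ of degrees $m\ge m'$, only the term with $s=m=m'$ can survive in $\nabla g\cdot\nabla g'$. Thus $\nabla g\cdot\nabla g'-m\langle g,g'\rangle\to0$ in $L^2$.

Countably many primes suffice to approximate the given sequences. Orthonormalize them within each degree, starting with $x_1,\ldots,x_a$. The frame conditions and the approximations are countably many statements about ultrafilter limits of real sequences. By a diagonal choice, they hold as ordinary limits along one subsequence. □

**Lemma 3 :** Suppose that (U) and (2) hold. For fixed $k,r$ and any $(k,r)$-sets $A_d$,

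$$\limsup\Big|P_j(A_d)-\int_{A_d}H_j(G)\,d\gamma_d\Big|\le\epsilon .$$

Consequently, for a sequence with profile $(\mathbf m,\nu)$, the frame $G$ converges in distribution to $\nu_j$ under $P_j$.

**Proof :** Put $f=\rho_j-H_j(G)$. Then

$$\int_{A_d}f\,d\gamma_d=\int_{A_d}T_tf\,d\gamma_d+\int(1_{A_d}-T_t1_{A_d})f\,d\gamma_d .$$

The first term is at most $\epsilon+o(1)$ in absolute value. The second tends to 0 as $t\to0$, uniformly in $d$, by (F3) and uniform integrability of $f$. For the last assertion, take $A_d$ to be the event that finitely many $g_i$s lie in a rectangle, use Lemma 1(i), and let $\epsilon\to0$. □

**Proposition 2 :** Fix a regular profile, and suppose that $n/d^{k+1}\to0$. For any classifiers $\tilde{\mathsf c}$, there is a frame $G$ with the given degrees such that the problems

$$P_j=F_j(G)Q_j/c_j,\qquad c_j=\int F_j(G)\,dQ_j,$$

satisfy $\liminf ER(\tilde{\mathsf c})\ge R_k$. For every frame with these degrees, $c_j\to1$, $R^*(P)\to R_\infty$, and $D_p$ converges to the cost of the profile.

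**Proof :** The last three limits follow from Lemma 1(i), the chain rule and (F1).

From the coordinates after the first $a$, form disjoint blocks $x^{(i,s)}$, for $i>a$ and $s\le m_i$, of a common length $\ell\asymp d$. Put

$$g_i(x)=\ell^{-m_i/2}\,W_i\cdot\big(x^{(i,1)}\otimes\cdots\otimes x^{(i,m_i)}\big),$$

where the tensors $W_i$ have independent standard normal entries. Then $g_i\in\mathcal W_{m_i}$, and different $g_i$s have orthogonal gradients. Given $x$, the squared gradient of $g_i$ in block $s$ is distributed as $(\chi^2_\ell/\ell)\prod_{s'\ne s}(|x^{(i,s')}|^2/\ell)$. Hence $E\||\nabla g_i|^2-m_i\|_2^2\to0$.

So there are events of probability tending to 1 such that any choice of tensors from these events gives a frame. Fix such a choice of the visible tensors. Let $W$ collect the hidden ones, and write $G_W$ for the resulting list. The $c_j$s are bounded away from 0 and tend to 1 in probability.

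Draw $W$, and then draw the training sample $S$ from the corresponding problem. Since $dP_j/dQ_j$ is bounded by a constant, the conditional law of $S$ has divergence at most $Cn$ from its law under the starts. So the mutual information between $W$ and $S$ is at most $Cn$. This information is the expected divergence of the posterior law of $W$ from its prior. Applying (F4) given $S$, we get a standard normal $W'$, *independent of* $S$, with $E|W-W'|^2\le2Cn$. Therefore

$$E\int|G_W-G_{W'}|^2\,dQ_j\le2Cn/\ell^{k+1}\to0 .$$

Since $F_j$ is bounded and Lipschitz, the average probability of correct classification is

$$\sum_j\pi_jE\int1\{\tilde{\mathsf c}=j\}F_j(G_{W'})\,dQ_j+o(1).$$

Given $S$ and $x$, the hidden coordinates of $G_{W'}(x)$ are independent centered normal variables. Their variances $\prod_s(|x^{(i,s)}|^2/\ell)$ tend to 1 in $Q_j$-probability. So we may replace $F_j$ by $\bar F_j$, which involves only the visible coordinates. The last display is then at most

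$$\int\max_j\Big\{\pi_j\bar F_j(G)\frac{dQ_j}{d\gamma_d}\Big\}d\gamma_d+o(1)\to1-R_k .$$

Error rates are bounded, so for each $d$ some $W$ in the event above has expected error at least $R_k-o(1)$. □

**Proof of Theorem 1 :** We first construct a profile. Put $\rho_j^M=\min(\rho_j,M)$, and apply Lemma 2 to the sequences $\Pi_D\rho_j^M$ for all $j$ and all positive integers $D$ and $M$. Along a further subsequence, the image of $\rho_j^M\gamma_d$ under $G$ converges weakly to a measure $\varrho_j^M\gamma_I$ with $0\le\varrho_j^M\le M$. The functions $\varrho_j^M$ increase with $M$. By (U), their limit $\varrho_j$ is a probability density. Put $\nu_j=\varrho_j\gamma_I$.

Given $\epsilon$, choose $M$ with $\sup_d\|\rho_j-\rho_j^M\|_1\le\epsilon/2$, so that also $\|\varrho_j-\varrho_j^M\|_1\le\epsilon/2$. Choose a bounded tame $H_j\ge0$ with $\|\varrho_j^M-H_j\|_2\le\epsilon/2$, and put $f=\rho_j^M-H_j(G)$. For every polynomial $\varphi$,

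$$\langle f,\varphi(G)\rangle\to\langle\varrho_j^M-H_j,\varphi\rangle\le(\epsilon/2)\lim\|\varphi(G)\|_2 .$$

The sequence $\Pi_Df$ is expressible in $G$, by the choice of $G$ and Lemma 1(ii). Since $\|\Pi_Df\|_2^2=\langle f,\Pi_Df\rangle$, it follows that $\limsup\|\Pi_Df\|_2\le\epsilon/2$. Now $\|T_tf\|_1\le\|\Pi_Df\|_2+e^{-Dt}\|f\|_2$. Letting $D\to\infty$ gives (2).

(a) There is a rule $\tau$, constant on the cells of a finite grid in finitely many visible coordinates, whose error under $\nu$ is at most $R_k+\epsilon$. The rules $\tau(G)$ lie in $\mathcal C_{k,r}$ for a fixed $r$. By Lemma 3, their errors converge to that of $\tau$.

Conversely, by Lemmas 3 and 1(iii), any rules in a fixed $\mathcal C_{k,r}$ classify correctly with probability at most

$$\int\max_j\pi_j\bar H_j(G)\,d\gamma_d+\epsilon+o(1)\le1-R_k+2\epsilon+o(1).$$

(b) This follows from (a) and (1).

(c) Choose regular profiles $\nu^{(s)}$ on finite sets of coordinates increasing to $I$, with $\|\nu_j^{(s)}-\nu_j\|\to0$ as $s\to\infty$. Here each is extended to $\mathbb R^I$ by independent standard normal coordinates. Proposition 2 gives frames $G^{(s)}$ and problems $P^{(s)}$. Let $s=s(d)$ tend to infinity so slowly that, in dimension $d$,

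* the expected error of $\tilde{\mathsf c}$ on $P^{(s)}$ is at least $R_k(\nu^{(s)})-1/s$;
* the frame conditions for $G^{(s)}$ hold within $1/s$;
* $\|P_j^{(s)}-F_j^{(s')}(G^{(s)})Q_j\|\le\|\nu_j^{(s)}-\nu_j^{(s')}\|+1/s$ for all $j$ and all $s'\le s$.

The diagonal list $G^{(s(d))}$, padded with zeros, is a frame. By the third property, the diagonal sequence of problems satisfies (U) and (2), even without smoothing. The first property gives the lower bound.

(d) Martingale convergence gives $R_k\downarrow R_\infty$. Write $\varrho_j=d\nu_j/d\gamma_I$. By (2) and Lemma 1, on letting $\epsilon\to0$,

$$\int\max_j\pi_jT_t\rho_j\,d\gamma_d\to\int\max_j\pi_jT_t^{\mathbf m}\varrho_j\,d\gamma_I .$$

The left side is one minus the Bayes risk of the smoothed populations. The right side tends to $1-R_\infty$ as $t\to0$, because $T_t^{\mathbf m}$ is strongly continuous on $L^1$. □

For a positive function $F$ on $\mathbb R^r$, put $\nabla_{\mathbf m}F=(\sqrt{m_i}\,\partial_iF)_{i\le r}$ and

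$$\mathcal E_j(F)=\int|\nabla_{\mathbf m}F|^pF^{1-p}\,dN(\mu_j,I_r).$$

The cost of a regular profile is then $\{\sum_j\pi_j\mathcal E_j(F_j)\}^{1/p}$.

**Lemma 4 :** Suppose that $\int|\nabla\log\theta_j|^p\,dP_j\to V_j^p<\infty$ for each $j$. Then (U) holds. If the sequence has profile $(\mathbf m,\nu)$ with frame $G$, then the following also hold.

(i) $R^*(P)\to R_\infty$, and $\limsup\|\rho_j-H(G)\|_1\le\|\nu_j-H\gamma_I\|$ for every tame $H$.

(ii) There are regular profiles on finitely many of the coordinates, arbitrarily close to $\nu$ in $\|\cdot\|$, each satisfying $\mathcal E_j(F_j)\le\beta V_j^p$ for all $j$ and some $\beta<1$.

**Proof :** We drop the index $j$. Since $\nabla\rho=\rho(\nabla\log\theta+\mu)$, we have $\|\nabla\rho\|_1\le C$. For $s\ge M>1$, Markov's inequality gives $\gamma_d(\rho>s)\le1/M$. So the coarea formula and (F5) give $\int(\rho-M)_+\,d\gamma_d\le C/\{M\mathcal I(1/M)\}$. This proves (U).

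By (F2), $\|\rho-T_t\rho\|_1\to0$ as $t\to0$, uniformly in $d$. Together with Theorem 1(d), this gives $R^*(P)\to R_\infty$. Together with Lemma 1(ii), it shows that (2) holds without smoothing. The rest of (i) follows from the triangle inequality and Lemma 1(i).

For (ii), let $\nu^r$ be the marginal of $\nu$ on the first $r\ge a$ coordinates. For a Schwartz vector field $\psi$ on $\mathbb R^r$, put

$$A\psi=\sum_{i\le r}\sqrt{m_i}\{(y_i-\mu_i)\psi_i-\partial_i\psi_i\}.$$

We claim that

$$\int A\psi\,d\nu^r\le V\|\psi\|_{L^{p'}(\nu^r)},\tag{4}$$

where $p'$ is the conjugate exponent and the norm is the supremum norm if $p=1$.

Put $B_{il}=\nabla g_i\cdot\nabla g_l/\sqrt{m_im_l}$ and $S=\sum_{i,l\le r}(B_{il}-1\{i=l\})^2$. Fix $\eta>0$ and a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=1$ that vanishes on $[\eta^2,\infty)$. Define

$$v=\chi(S)\sum_{i\le r}\psi_i(G)\nabla g_i/\sqrt{m_i}.$$

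Then $|v|^2\le(1+\eta)|\psi(G)|^2$ everywhere. Using $\mathcal Ng_i=m_ig_i$, and $g_l=x_l$ for $l\le a$, we obtain

$$
\begin{aligned}
(x-\mu)\cdot v-\operatorname{div}v={}&\chi(S)\sum_i\Big[\sqrt{m_i}\,g_i\psi_i(G)-\sum_lB_{il}\{\mu_l\psi_i(G)+\sqrt{m_l}\,\partial_l\psi_i(G)\}\Big]\\
&-\chi'(S)\sum_i\psi_i(G)\,\nabla S\cdot\nabla g_i/\sqrt{m_i}.
\end{aligned}
$$

By (F1), $S$ and $\nabla S$ tend to 0 in $L^2$. So this expression differs from $(A\psi)(G)$ by a term tending to 0 in $L^1$. With $\rho^M=\min(\rho,M)$, integration by parts gives

$$\int\rho^M\{(x-\mu)\cdot v-\operatorname{div}v\}\,d\gamma_d=\int_{\rho<M}\nabla\log\theta\cdot v\,dP-M\int_{\rho\ge M}\mu\cdot v\,d\gamma_d .$$

By Hölder's inequality and Lemma 3, the first term on the right is at most $V\sqrt{1+\eta}\,\|\psi\|_{L^{p'}(\nu^r)}+o(1)$. The second term tends to 0 as $M\to\infty$, uniformly in $d$, and so does $\int(\rho-\rho^M)(A\psi)(G)\,d\gamma_d$. Letting $d\to\infty$, then $M\to\infty$ and then $\eta\to0$ proves (4).

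Translate $y$ so that $\mu=0$, and write $\nu^r=F^0\gamma_r$. Let $T_t$ now denote the unweighted semigroup on $\mathbb R^r$. It preserves Schwartz functions and satisfies $T_tA=e^{-t}AT_t$. The function $F^1=T_tF^0$ is smooth and positive. For smooth compactly supported $\psi$, (4) and Jensen's inequality give

$$\int\nabla_{\mathbf m}F^1\cdot\psi\,d\gamma_r=e^{-t}\int AT_t\psi\,d\nu^r\le e^{-t}V\|\psi\|_{L^{p'}(F^1\gamma_r)} .$$

By duality, $\mathcal E(F^1)\le e^{-pt}V^p$.

Finally, put $F=T_t\{F^1/(1+tF^1)\}+c$, where $c>0$ makes $F$ a probability density. None of these three operations increases $\mathcal E$. For the map $s\mapsto s/(1+ts)$ and for the addition of $c$, this holds pointwise. For $T_t$, it follows from $\nabla T_t=e^{-t}T_t\nabla$ and the convexity of $(w,s)\mapsto|w|^ps^{1-p}$. The function $F$ lies between $c$ and $c+1/t$, has a bounded continuous gradient, and tends to $F^0$ in $L^1$ as $t\to0$. Taking $r$ large and then $t$ small proves (ii). □

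**Proof of Theorem 2 :** Take a regular profile with degrees in $\{1,k+1\}$ and cost less than $V$. The problems of Proposition 2 eventually satisfy $D_p\le V$, and the excess risk on them is at least $R_1-R_\infty-o(1)$. This proves the lower bound.

For the upper bound, take any sequence of problems with $D_p\le V$. Pass to a subsequence along which the limits $V_j$ of Lemma 4 exist and which has a profile. By Theorem 1(b) and Lemma 4(i), the excess risk of $\hat{\mathsf c}$ is at most $R_k-R_\infty+o(1)$.

By Lemma 4(ii), this profile is a limit of regular profiles of cost less than $V$. In each of them, lower the visible degrees to 1 and the hidden degrees to $k+1$. This does not increase the cost, and it changes neither $R_k$ nor $R_\infty$. Hence $R_k-R_\infty\le\Psi_{k+1,p}(V)$. □

**Proposition 3 :** With the supremum taken over the problems of Theorem 3(a),

$$\lim_{r\to\infty}\limsup_{d\to\infty}\sup_P\Big\{\inf_{\mathcal C_{k,r}}R-R^*(P)\Big\}\le V\sqrt{\frac{\pi}{8(k+1)}}.$$

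**Proof :** Otherwise, there is a sequence of problems that violates the bound by a fixed amount with $r\to\infty$ and $d\to\infty$. Pass to a subsequence along which the priors converge, and ignore the classes whose priors tend to 0.

Treat each remaining class separately, in coordinates that make its start standard normal. Along a further subsequence, $\|\nabla\theta_j\|_1\to V_j$ with $\lim\sum_j\pi_jV_j\le V$, and $\theta_j$ has a one-population profile with its own frame $G_j$.

Fix $\epsilon>0$. Lemma 4 with $p=1$ gives a regular $F_j$ such that $\limsup\|\theta_j-F_j(G_j)\|_1\le\epsilon$ and $\|\nabla_{\mathbf m}F_j\|_1\le V_j$. Applying (F2) in the hidden coordinates, we get

$$\|F_j-\bar F_j\|_1\le V_j\sqrt{\pi/(2(k+1))}.$$

Choose a histogram $B_j\ge0$ on a finite grid in the visible coordinates with $\|B_j-\bar F_j\|_1\le\epsilon$, and put $P_j'=B_j(G_j)Q_j$. Then

$$\limsup\|P_j-P_j'\|\le V_j\sqrt{\pi/(2(k+1))}+2\epsilon .$$

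Moreover, by Lemma 1(iii), $\limsup|P_j(A_d)-P_j'(A_d)|\le2\epsilon$ for all $(k,r)$-sets $A_d$ and every fixed $r$.

Consider the hybrid rule $\mathsf c=\arg\max_j\pi_jB_j(G_j)f_j^0$. Each $\log(f_j^0/f_l^0)$ is a polynomial of degree at most $k$, so $\mathsf c\in\mathcal C_{k,r}$ for a fixed $r$. Let $\mathsf c^*$ be the Bayes rule. Up to terms tending to 0,

$$
\begin{aligned}
1-R(\mathsf c)&\ge\sum_j\pi_jP_j'(\mathsf c=j)-2\epsilon\ \ge\ \sum_j\pi_jP_j'(\mathsf c^*=j)-2\epsilon\\
&\ge1-R^*(P)-\tfrac12\sum_j\pi_j\|P_j-P_j'\|-3\epsilon .
\end{aligned}
$$

The last step uses $P_j(A)-P_j'(A)\le\frac12\|P_j-P_j'\|+\frac12|1-P_j'(\mathbb R^d)|$. So the excess risk of $\mathsf c$ is at most $V\sqrt{\pi/(8(k+1))}+4\epsilon+o(1)$. For small $\epsilon$, this is a contradiction. □

**Proof of Theorem 3 :** Part (a) follows from Proposition 3 and (1). Together with Theorem 2 and the bound $R_1\le1/2$, it gives the upper bounds in (b) and (c).

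Let $z$ be a coordinate of degree $m$, and put $h(z)=\tanh(Lz)$. For a standard normal argument, $E|h|\to1$ and $Eh'\to\sqrt{2/\pi}$ as $L\to\infty$.

For (b), take $F_{1,2}=1\pm bh(z)$ with $0<b<1$. The cost is $b\sqrt m\,Eh'$, and $R_1-R_\infty=bE|h|/2$. Let $L\to\infty$, and then let $b$ increase to $\min\{1,V\sqrt{\pi/(2m)}\}$.

For (c), we may take $a=1$ and $\mu_{1,2}=\pm\Delta/2$. Write $t$ for the first coordinate. Put $\phi_j(t)=\phi(t-\mu_j)$ and $\phi_0=(\phi_1+\phi_2)/2$, so that $\phi_{1,2}=\phi_0\{1\pm\tanh(\Delta t/2)\}$. Let $\chi$ be a smooth even function with values in $[0,1]$ that equals 1 on $[-1+\eta,1-\eta]$ and vanishes outside $[-1,1]$. For $0<w\le\ell\le1$, define

$$\omega(t)=\{1-\chi(t/w)\}\tanh(\Delta t/2),\qquad\phi_{1,2}F_{1,2}=\phi_0\big[1\pm\{\omega(t)+b\chi(t/\ell)h(z)\}\big].$$

Since $\omega$ and $h$ are odd, this is a regular profile whenever $0<b\le\{1-\tanh(\Delta/2)\}/2$. The $F_j$s are bounded above and below by positive constants depending only on $\Delta$. For a constant $C$ depending only on $\Delta$ and $\chi$,

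$$|\partial_tF_j|\le C\big(1\{|t|\le w\}+(b/\ell)1\{|t|\le\ell\}\big),\qquad\phi_j|\partial_zF_j|\le b\phi_0h'(z)1\{|t|\le\ell\}.\tag{5}$$

Also,

$$R_1-R_\infty=\frac12\int\phi_0(t)\big\{E|\omega(t)+b\chi(t/\ell)h|-|\omega(t)|\big\}\,dt,\tag{6}$$

and the integrand is nonnegative.

Take $\ell=w$, and put $M(w)=\int_{-w}^w\phi_0$. By (5), the cost for $p=1$ is at most $C(w+b)+b\sqrt m\,M(w)Eh'$. For small fixed $w$, choose $b$ so that the last term equals $V-3Cw$. Then $b\to0$ as $m\to\infty$, so the cost is eventually less than $V$. By (6),

$$\liminf_{m\to\infty}\sqrt m\,\Psi_{m,1}(V)\ge\frac{(V-3Cw)E|h|}{2Eh'}\cdot\frac{M((1-\eta)w)}{M(w)} .$$

Let $w\to0$, then $\eta\to0$ and then $L\to\infty$. □

**Proof of Theorem 4 :** Suppose first that $\Delta=0$. The upper bound follows from Theorem 3(b), since the cost increases with $p$. For the lower bound, take $F_{1,2}=1\pm b\tanh z$ with $b=V/(2\sqrt m)$. Its squared cost is at most $2mb^2<V^2$.

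Now let $\Delta>0$. For the lower bound, use the profile in (5) and (6) with $\eta=1/2$, $L=1$ and

$$w=\kappa V^2,\qquad\ell=\max(V^2,m^{-1/2}),\qquad b=\kappa V/\sqrt{m\ell}\le\kappa\ell .$$

By (5), the squared cost is at most $C'(w+b^2/\ell+mb^2\ell)\le C'(\kappa+2\kappa^2)V^2$. This is less than $V^2$ if $\kappa=\kappa(\Delta)$ is small.

For a small $c=c(\Delta)$ and $|t|\le\max(w/2,cb)$, we have $\chi(t/\ell)=1$ and $|\omega(t)|\le bE|h|/4$. There, the expression in braces in (6) is at least $bE|h|/2$. So $R_1-R_\infty$ is at least a positive constant times $\max(bw,b^2)\ge\kappa^2V^2/\sqrt m$.

For the upper bound, take a regular profile with degrees in $\{1,m\}$ and cost less than $V$. After a rigid motion, the means are $\pm\Delta/2$ in the first coordinate $t$ and zero elsewhere. In the rest of this proof, integrals and $L^2$ norms use Lebesgue measure in $t$ and standard normal measure in the other coordinates. A bar averages over the coordinates of degree $m$, and $\tilde f=f-\bar f$. Put

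$$\psi_j=\sqrt{\phi_jF_j},\quad\zeta_j=\tfrac12\psi_j\partial_t\log F_j,\quad u=\psi_1-\psi_2,\quad s=\psi_1+\psi_2,\quad\zeta=\zeta_1-\zeta_2 .$$

The cost bound and the Gaussian Poincaré inequality give

$$\|\zeta\|_2\le V,\qquad\|\tilde u\|_2\le V/\sqrt m,\qquad\|\tilde s\|_2\le V/\sqrt m .$$

Direct differentiation gives

$$\partial_tu+tu/2=\Delta s/4+\zeta.\tag{7}$$

The difference of the two densities is $us$. Using the rule based on $\sigma=\operatorname{sign}\bar u$, we get

$$4(R_1-R_\infty)\le\int(|u|-\sigma u)s=\int(|u|-|\bar u|)s-\int\sigma\tilde u\tilde s\le\int(|u|-|\bar u|)s+\frac{V^2}m.\tag{8}$$

Let $\Xi=\overline{u|u|}-\bar u|\bar u|$. The derivative of $x|x|$ is 2-Lipschitz, so $|\Xi|\le\overline{\tilde u^2}$. Also, $\partial_t\Xi=2\,\overline{(|u|-|\bar u|)\partial_tu}$, and this integrates to 0 in $t$. Substituting (7), we obtain

$$\frac\Delta2\int(|u|-|\bar u|)s=\int t\,\Xi-2\int(|u|-|\bar u|)\zeta\le\|\tilde u\|_2\big(\|t\tilde u\|_2+2\|\zeta\|_2\big).\tag{9}$$

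Integration by parts gives

$$\|\partial_t\tilde u+t\tilde u/2\|_2^2=\|\partial_t\tilde u\|_2^2+\|t\tilde u\|_2^2/4-\|\tilde u\|_2^2/2 .$$

By (7) and $m\ge2$, it follows that

$$\|t\tilde u\|_2\le2\|\Delta\tilde s/4+\tilde\zeta\|_2+\sqrt2\|\tilde u\|_2\le3V+\frac{\Delta V}{2\sqrt m}.$$

Inserting this in (9) and then in (8) gives $4(R_1-R_\infty)\le10V^2/(\Delta\sqrt m)+2V^2/m$. □

**Proof of Theorem 5 :** Let $A$ have surface area at most $\Gamma$ and measure strictly between 0 and 1. The problem with standard normal starts, $\pi_1\theta_1=T_t1_A$ and $\pi_2\theta_2=1-T_t1_A$ has $D_1\le2\Gamma$. Apply Proposition 3 and let $t\to0$. For each $\eta>0$, we get an $r$ such that, for large $d$, every such $A$ differs from some $(k,r)$-set by measure at most $\Gamma\sqrt{\pi/(2(k+1))}+\eta$. The same is trivially true for sets of measure 0 or 1. By (1), it follows that $n(d,\Gamma,\epsilon)=O(d^k)$ whenever $k\ge1$ and $k+1>\pi\Gamma^2/(2\epsilon^2)$.

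For the lower bound, take $w\in(2\epsilon,1)$, put $s=\Phi^{-1}(1-w)$, and let $m\ge2$ satisfy

$$\phi(s)/2+w\sqrt{m/(2\pi)}<\Gamma.\tag{10}$$

Let $\xi$ be a smooth nondecreasing function that equals 0 on $(-\infty,0]$ and 1 on $[\eta,\infty)$. Put $F(t,z)=\xi(t-s)\xi(z)$, and let $G_W=(x_1,g)$, where $g$ is the random polynomial of degree $m$ from the proof of Proposition 2. Then $\|\nabla\{F(G_W)\}\|_1$ converges in probability to $\int\{(\partial_tF)^2+m(\partial_zF)^2\}^{1/2}d\gamma_2$. By (10), this is less than $\Gamma$ for small $\eta$.

So, with probability tending to 1, the coarea formula gives a set of levels $\tau\in(0,1)$ of positive measure for which $A=\{F(G_W)>\tau\}$ has surface area at most $\Gamma$. Choose one of these levels at random, and take $A=\emptyset$ on the exceptional event. Label the observations by $1_A$. The functions $1_A$ and $F(G_W)$ differ on a set of expected measure $O(\eta)+o(1)$.

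The covariates are independent of $W$, so the mutual information between $W$ and the sample is at most $n\log2$. If $n=o(d^m)$ along any subsequence, the coupling argument of Proposition 2 applies. It shows that every classifier has average error at least

$$\int\min(\bar F,1-\bar F)\,d\gamma_1-O(\eta)-o(1)=w/2-O(\eta)-o(1).$$

This exceeds $\epsilon$ for small $\eta$ and large $d$. Hence $\liminf n(d,\Gamma,\epsilon)/d^m>0$.

Finally, take $w=2\epsilon(1+\epsilon)$. As $\epsilon\to0$, we have $\phi(s)\to0$, so the largest $m$ satisfying (10) is $(\pi/2+o(1))\Gamma^2/\epsilon^2$. □
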